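\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\state}{\mathcal{S}}
\newcommand{\action}{\mathcal{A}}
\newcommand{\goals}{\mathcal{G}}
\newcommand{\unsafe}{\mathcal{G}^{!}}
\newcommand{\rmin}{R_{\mathrm{MIN}}}
\newcommand{\rmax}{R_{\mathrm{MAX}}}
\newcommand{\rbarmin}{\bar R_{\mathrm{MIN}}}
\newcommand{\rsharp}{R^{\sharp}}

\title{The Minmax Penalty: A Short Proof and the Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in safe reinforcement learning is how heavily failure must be penalised before every optimal policy minimises the probability of failing. The Safety Bounds theorem of Nangue Tasse et al.\ (2023) answers with an explicit threshold, the \emph{Minmax penalty}: failure rewards below it are claimed to give safe optimal policies, and rewards above it unsafe ones. We prove the first claim for a constant failure reward by changing one action and applying one inequality. The proof uses no structure theory of Markov decision processes and no finiteness of the state or action space. It also gives a threshold that is higher by the maximum task reward. The theorem cannot be proved exactly as printed, because its second claim is false and its first fails if the failure rewards vary arbitrarily. We give counterexamples and replace both statements with bounds that are sharp in the worst case.
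\end{abstract}

\section{Introduction}

Agents trained by reinforcement learning (RL) often have to finish a task without entering states that represent an accident. One way to express this is to add a constraint to the learning problem \citep{altman1999,achiam2017}. Another is to attach a negative reward to accidents, which raises the question of how negative that reward has to be.

\citet{rosarl} study this question for stochastic shortest path problems. They define a threshold $\rbarmin$ from the reward bounds $\rmin,\rmax$ and two parameters of the environment, its controllability $C$ and diameter $D$. Their main theorem has two parts, which we call the \emph{sufficiency claim} and the \emph{converse claim}. The first says that optimal policies are safe, for every task, when the rewards for entering unsafe states lie below $\rbarmin$. The second says that they are unsafe, for every task, when these rewards lie above $\rbarmin$.

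Their proof of sufficiency compares an optimal policy with one that is safer at some state. It splits each return into a running part and two terminal parts, factors out the unsafe reward as a single number, and reaches a contradiction after ten implications. One of these needs the second policy to be safer by at least $C$ somewhere. The definition of $C$ does not give this, since it controls only an absolute difference, which may be attained at a state where the second policy is the riskier one.

We keep their idea of comparing two policies, but choose the second so that it is nowhere riskier, and shift the unsafe reward so that returns need not be split. Our contributions are:
\begin{enumerate*}[label=(\roman*)]
\item \textbf{A short proof}: one displayed inequality replaces the chain of implications, and an elementary lemma supplies the missing step. This proves the sufficiency claim for a constant unsafe reward, with $\rbarmin$ improved to $\rbarmin+\rmax$;
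\item \textbf{Sharp thresholds}: a three-state example shows that this bound is best possible for every value of the parameters, and the same argument gives the best bound for varying unsafe rewards;
\item \textbf{Counterexamples}: the converse claim is false, as is the sufficiency claim for arbitrarily varying unsafe rewards. So no proof of the whole printed statement exists.
\end{enumerate*}

\section{Background}

We use the setting of \citet{rosarl}, an undiscounted Markov decision process (MDP) $\langle\state,\action,P,R\rangle$ of stochastic shortest path type \citep{bertsekas1991}. It has a set $\goals\subsetneq\state$ of absorbing states, with a non-empty subset $\unsafe$ of unsafe ones. The other states are \emph{internal}. Task rewards $R(s,a,s')$ lie in $[\rmin,\rmax]$. No reward accrues after absorption, so $0$ is among the rewards and
\[
\rmin\le 0\le\rmax .
\]
The sets $\state$ and $\action$ may be infinite. If they are uncountable, we take them to be standard Borel and all sets, maps and kernels to be measurable.

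Let $T$ be the first time $t$ with $s_t\in\goals$. A policy $\pi:\state\to\action$ is \emph{proper} if $T<\infty$ almost surely from every start, and $\Pi$ is the set of proper policies. The \emph{modified MDP} has a reward function $\bar R$ that agrees with $R$ except on transitions from an internal state into $\unsafe$. We call its values on these transitions the \emph{unsafe rewards}. For $\pi\in\Pi$, the value and the failure probability are
\[
V^\pi(s)=\E^\pi_s\Big[\sum_{t<T}\bar R(s_t,a_t,s_{t+1})\Big],
\qquad
f^\pi(s)=P^\pi_s(s_T\in\unsafe).
\]
Inequalities between functions are pointwise. We call $\pi^*\in\Pi$ \emph{optimal} if $V^{\pi^*}\ge V^\pi$ for all $\pi\in\Pi$. \citet{rosarl} work under assumptions that make their optimal policies proper, so these are optimal in our sense.

\section{Penalising Unsafe Absorbing States}\label{sec:main}

We first recall the notions of \citet{rosarl} in our notation.

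\begin{definition}[Safe Policy]
A policy $\pi\in\Pi$ is safe if $f^\pi\le f^{\sigma}$ for every $\sigma\in\Pi$, and unsafe otherwise.
\end{definition}

A penalty separates two policies in proportion to the difference between their failure probabilities, so the smallest such difference matters.

\begin{definition}[Controllability]
The controllability is
\[
C=\inf\Big\{\sup_{s}|f^{\pi}(s)-f^{\sigma}(s)| \;:\; \pi,\sigma\in\Pi,\ f^{\pi}\ne f^{\sigma}\Big\},
\]
and the MDP is controllable if $C>0$. If there is no such pair, all proper policies are safe and we set $C=1$.
\end{definition}

The formula printed by \citet{rosarl} ranges over all pairs $\pi\ne\sigma$, while their worked example discards pairs with equal failure probabilities. The two versions agree whenever the printed one is positive, so our results cover both. The next quantity limits how much task reward can offset the penalty.

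\begin{definition}[Diameter]
The diameter is $D=\sup_{s\in\state}\sup_{\pi\in\Pi}\E^\pi_s[T]$, which is taken to be finite.
\end{definition}

\begin{definition}[Minmax Penalty]
The Minmax penalty of a controllable MDP is $\rbarmin=\min\{\rmin,(\rmin-\rmax)D/C\}$.
\end{definition}

Since $C\le1\le D$ and $\rmax\ge0$, the second term always attains this minimum. Our threshold is
\[
\rsharp=\rmax-(\rmax-\rmin)\frac DC=\rbarmin+\rmax\ \ge\ \rbarmin .
\]

\begin{theorem}[Sharp Safety Bounds]\label{thm:main}
Let every unsafe reward equal $r$.
\begin{enumerate}[label=(\roman*)]
\item In any controllable MDP, if $r<\rsharp$, then every optimal policy is safe, whatever the task rewards $R$. In particular this holds if $r<\rbarmin$.
\item For any $C\in(0,1]$, $D\ge1$ and $\rmin\le0\le\rmax$, there is a three-state MDP with these parameters in which some optimal policy is unsafe if $r=\rsharp$, and all are unsafe if $r>\rsharp$.
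\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. It regards a failure as an ordinary transition with reward $\rmax$, followed by a fine of $\rmax-r$. Any unsafe policy can be changed in one action so that it becomes safer somewhere and riskier nowhere. The change saves $(\rmax-r)C$ in expected fines and costs at most $(\rmax-\rmin)D$ in ordinary rewards. These amounts are equal exactly when $r=\rsharp$.

Part (ii) is our replacement for the converse claim. It shows that $\rsharp$ is the highest valid threshold that depends only on $C$, $D$, $\rmin$ and $\rmax$. The Minmax penalty is best possible in this sense if and only if $\rmax=0$.

\section{Allowing the Penalty to Vary}

The printed sufficiency claim lets the unsafe reward depend on the transition. An agent may then prefer a frequent, cheap failure to a rare, expensive one. The same proof determines how far the threshold must move to prevent this.

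\begin{theorem}[Varying Penalties]\label{thm:vary}
Let the unsafe rewards lie in $[r-\eta,r]$, where $\eta\ge0$, and put $\kappa=\max\{0,\eta-(\rmax-\rmin)\}$.
\begin{enumerate}[label=(\roman*)]
\item In any controllable MDP, if $r<\rsharp-\kappa(1-C)/C$, then every optimal policy is safe, whatever the task rewards $R$.
\item For any values of the parameters that violate this inequality, some three-state MDP with these parameters has an unsafe optimal policy.
\end{enumerate}
\end{theorem}

The correction vanishes when the spread $\eta$ is at most $\rmax-\rmin$. It also vanishes when $C=1$, which includes all deterministic environments. In these cases the sufficiency claim holds as printed.

\section{Counterexamples}

We now show that each departure from the printed theorem is forced.

\paragraph{Chain-walk} This is the running example of \citet{rosarl}, with unsafe state $s_1$ and safe goal $s_3$. From $s_0$, action $a_1$ enters $s_1$ with probability $p$, and action $a_2$ enters it with probability $1-p$. Otherwise the agent moves to $s_2$. From $s_2$, either action stays put with probability $p$ and otherwise enters $s_3$.

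\subsection{Do rewards above the Minmax penalty force unsafe behaviour?}

They do not. If $\rmax>0$, Theorem~\ref{thm:main}(i) shows that every $r\in(\rbarmin,\rsharp)$ gives only safe optimal policies, in every controllable MDP.

The converse claim also fails with $\rmax=0$. Take the chain-walk with $p=1/4$ and $[\rmin,\rmax]=[-1,0]$. The expected time to absorption from $s_2$ is $4/3$, so $D=1+\frac34\cdot\frac43=2$. Also $C=1/2$, and hence $\rbarmin=-4$. Set $r=-3$ and choose any task rewards in $[-1,0]$. Any policy has a value $v\ge-4/3$ at $s_2$, and its value at $s_0$ is
\[
\text{at least }\ \tfrac14r+\tfrac34(v-1)\ \text{ if it plays }a_1,
\qquad
\text{at most }\ \tfrac34r+\tfrac14v\ \text{ if it plays }a_2 .
\]
The first bound exceeds the second by $\frac34+\frac12v\ge\frac1{12}$. So every optimal policy plays $a_1$ and is safe, although $r>\rbarmin$. The converse claim thus fails even if ``for every task'' is weakened to ``for some task''.

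\subsection{Is it enough for each unsafe reward to lie below the Minmax penalty?}

It is not. Take one internal state and two actions, both of which end the episode at once. Action $a_1$ fails with probability $1/4$ and action $a_2$ with probability $3/4$. Success has reward $-1$, and $[\rmin,\rmax]=[-1,0]$. Then $C=1/2$, $D=1$ and $\rbarmin=-2$. Give a failure the reward $-12$ under $a_1$ and $-3$ under $a_2$. Both rewards lie below $\rbarmin$, but the values are $-15/4$ and $-10/4$, so only the unsafe action $a_2$ is optimal. If the two actions lead to different unsafe states, the example works with unsafe rewards that depend only on the state entered.

\subsection{Can the reward bounds leave out the absorbing reward?}

They cannot. Take the chain-walk with $p=0$ and task reward $-1$ on every step before absorption. Using $\rmin=\rmax=-1$ would give $\rbarmin=-1$. With $r=-3/2$, however, failing at once beats the safe return of $-2$. So the sufficiency claim itself relies on the bounds covering the absorbing reward $0$.

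\section{Limitations}

\textbf{Sharpness in the worst case:} Our thresholds are exact for the class of all MDPs with given parameters. A particular environment may tolerate a milder penalty, as the chain-walk does.

\textbf{Estimating the threshold:} Our results concern exactly optimal policies and the true values of $C$ and $D$. They give no guarantee for the online estimate used in the experiments of \citet{rosarl}, or for behaviour during learning.

\section{Related Work}

\textbf{The Minmax penalty}: The problem, the parameters $C$ and $D$, and the idea of weighing a probability gap $C$ against a reward range $(\rmax-\rmin)D$ are due to \citet{rosarl}. A later paper by the same authors presents an algorithm that learns the penalty from value estimates \citep{simple2026}. We have seen only its abstract, and our comparisons and counterexamples refer to the 2023 text.

\textbf{Finite penalties for failure}: The principle that a large finite penalty can enforce safety is older. \citet{kolobov2012} show that a high enough dead-end penalty makes optimal policies maximise the probability of reaching the goal, also by comparing the penalty with the other costs. \citet{thomas2021} and \citet{massiani2023} give sufficient penalties in discounted settings where failure can be avoided altogether. We use none of these results.

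\textbf{Policy improvement}: Lemma~\ref{lem:switch} is the policy improvement step of \citet{howard1960}, applied at one state to failure probabilities. Its telescoping identity is a form of the performance difference lemma \citep{kakade2002}. We prove it in full, because the improved policy must be shown to be proper before $C$ and $D$ apply to it.

\section{Conclusion}

For a constant unsafe reward, the Minmax safety guarantee follows from one change of action and one comparison of returns. The comparison is an equality in a three-state MDP, which identifies $\rbarmin+\rmax$ as the exact worst-case threshold. This sharpness statement takes the place of the original converse claim, and an explicit correction handles unsafe rewards that vary.

\appendix

\section{Proofs}\label{app:proofs}

\begin{lemma}[One Change of Action]\label{lem:switch}
If $\pi\in\Pi$ is unsafe, then some $\sigma\in\Pi$ satisfies $f^\sigma\le f^\pi$ and $f^\sigma\ne f^\pi$.
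\end{lemma}

\begin{proof}
Write $f=f^\pi$ and $d(s,a)=f(s)-\E[f(s')\mid s,a]$. The Markov property gives $d(s,\pi(s))=0$. For any policy $\mu$, telescoping gives
\begin{equation}\label{eq:tele}
f(s)-\E^\mu_s[f(s_n)]=\E^\mu_s\Big[\sum_{t<n}d(s_t,a_t)\Big].
\end{equation}
On $\goals$, the function $f$ is the indicator of $\unsafe$. So for proper $\mu$ the left side tends to $f(s)-f^\mu(s)$, by bounded convergence. Since $\pi$ is unsafe, one of these limits is positive. Hence $d(x,a)>0$ for some state $x$ and action $a$.

Let $\sigma$ play $a$ at $x$ and follow $\pi$ elsewhere. For $\mu=\sigma$, the right side of \eqref{eq:tele} is $d(x,a)$ times the expected number of visits to $x$ before time $n$. The left side is at most $1$, so $x$ is almost surely visited only finitely often. For each $m$, a trajectory that avoids $x$ from time $m$ on follows the proper policy $\pi$ from then on, so the probability of doing this and never reaching $\goals$ is zero. Thus $\sigma$ is proper. Letting $n\to\infty$ in \eqref{eq:tele} gives $f-f^\sigma\ge0$ and $f(x)-f^\sigma(x)\ge d(x,a)>0$.
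\end{proof}

\setcounter{theorem}{0}

\begin{theorem}[Sharp Safety Bounds]
Let every unsafe reward equal $r$.
\begin{enumerate}[label=(\roman*)]
\item In any controllable MDP, if $r<\rsharp$, then every optimal policy is safe, whatever the task rewards $R$. In particular this holds if $r<\rbarmin$.
\item For any $C\in(0,1]$, $D\ge1$ and $\rmin\le0\le\rmax$, there is a three-state MDP with these parameters in which some optimal policy is unsafe if $r=\rsharp$, and all are unsafe if $r>\rsharp$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\lambda=\rmax-r$, so that $r<\rsharp$ means $\lambda C>(\rmax-\rmin)D$.

\emph{(i)} Here $\lambda>0$. The function $W^\pi=V^\pi+\lambda f^\pi$ is the value of $\pi$ when the unsafe reward is raised to $\rmax$. All rewards then lie in $[\rmin,\rmax]$, an interval containing $0$, so $\rmin D\le W^\pi\le\rmax D$. Suppose an optimal $\pi^*$ is unsafe, and take $\sigma$ from Lemma~\ref{lem:switch}. Since $V^{\pi^*}\ge V^\sigma$,
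\begin{equation}\label{eq:compare}
0\ \le\ \lambda\,(f^{\pi^*}-f^\sigma)\ \le\ W^{\pi^*}-W^\sigma\ \le\ (\rmax-\rmin)D .
\end{equation}
As $f^{\pi^*}\ne f^\sigma$, taking the supremum over states gives $\lambda C\le(\rmax-\rmin)D$, a contradiction.

\emph{(ii)} Take one internal state, one safe goal and one unsafe state. Each of two actions leaves the internal state with probability $1/D$. On leaving, $a_1$ never fails and $a_2$ fails with probability $C$. The task reward on each step from the internal state is $\rmin$ under $a_1$ and $\rmax$ under $a_2$. Both policies are proper, the diameter is $D$, the controllability is $C$, and only $a_1$ is safe. The two values are $\rmin D$ and $\rmax D-\lambda C$, and the second minus the first equals $C(r-\rsharp)$.
\end{proof}

\begin{theorem}[Varying Penalties]
Let the unsafe rewards lie in $[r-\eta,r]$, where $\eta\ge0$, and put $\kappa=\max\{0,\eta-(\rmax-\rmin)\}$.
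\begin{enumerate}[label=(\roman*)]
\item In any controllable MDP, if $r<\rsharp-\kappa(1-C)/C$, then every optimal policy is safe, whatever the task rewards $R$.
\item For any values of the parameters that violate this inequality, some three-state MDP with these parameters has an unsafe optimal policy.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $\lambda$ and $W^\pi$ as before. The inequality in (i) reads
\begin{equation}\label{eq:vary}
(\lambda+\kappa)C>(\rmax-\rmin)D+\kappa .
\end{equation}

\emph{(i)} Raising the unsafe rewards by $\lambda$ puts them in $[\rmin-\kappa,\rmax]$, so $\rmin D-\kappa f^\pi\le W^\pi\le\rmax D$. Suppose an optimal $\pi^*$ is unsafe. Take $\sigma$ from Lemma~\ref{lem:switch} and put $\Delta=f^{\pi^*}-f^\sigma$, so that $\sup_s\Delta(s)\ge C$ and $f^\sigma\le1-\Delta$. In place of \eqref{eq:compare} we get
\[
\lambda\Delta\ \le\ W^{\pi^*}-W^\sigma\ \le\ (\rmax-\rmin)D+\kappa(1-\Delta).
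\]
Moving $\kappa\Delta$ to the left and taking the supremum contradicts \eqref{eq:vary}.

\emph{(ii)} If $\kappa=0$, use Theorem~\ref{thm:main}(ii). Otherwise $\rmax-\eta=\rmin-\kappa$, and we alter that example as follows. On leaving, $a_1$ fails with probability $1-C$ and has unsafe reward $r-\eta$, while $a_2$ always fails and has unsafe reward $r$. The diameter and controllability are unchanged, and $a_2$ is unsafe. The two values are $\rmin D-(\lambda+\kappa)(1-C)$ and $\rmax D-\lambda$. The second minus the first equals $(\rmax-\rmin)D+\kappa-(\lambda+\kappa)C$, which is non-negative exactly when \eqref{eq:vary} fails.
\end{proof}

\end{document}
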